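# Double-Greedy Reaches Half of the Optimum with Constant Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized Double-Greedy (DG) is a $1/2$-approximation for unconstrained submodular maximization, in expectation. Zhou, Gaillard, Rahier and Arbel show that the best of $T$ runs has ratio $1/2-\log(1/\delta)/T$ with probability $1-\delta$. We prove that this loss can be removed. A single run reaches half of the optimum with probability at least a universal constant, whatever the function, the number $d$ of items and their order. Hence $O(d\log(1/\delta))$ queries give the exact ratio $1/2$ with probability $1-\delta$. The result depends on the precise sampling rule. If the probabilities are instead chosen to minimize the per-item loss of Zhou et al., the guarantee in expectation survives, but the output can miss half of the optimum with probability arbitrarily close to one. Our main tool is a deterministic inequality comparing two runs.

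## 1 Introduction

### 1.1 Context and problem formulation

An algorithm can be good in expectation while almost all of its runs fall short of the guarantee, because a few lucky runs make up the difference. The usual remedy is to repeat it and accept a slightly worse ratio. For unconstrained submodular maximization (USM), this gives up the optimal ratio $1/2$.

Zhou et al. (2025) study USM with bandit feedback, and design their algorithm so that gains above one half compensate for losses below it. In their Section 2.2, they also give a high-probability guarantee for repeated runs of the offline algorithm DG. Its ratio tends to $1/2$ as the number of runs grows, but stays below it. We ask whether DG really needs this compensation between runs.

**Problem formulation.** Let $f$ be a nonnegative submodular function on $\mathcal D=[d]$, available through exact value queries. Let $A^*$ be a maximizer and $S$ the output of DG.

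> Is $\mathbb P\big(f(S)\ge \frac12 f(A^*)\big)$ bounded below by a constant independent of $f$ and $d$? Does the answer depend on which sampling rule is used to obtain the ratio $1/2$ in expectation?

### 1.2 Contributions

Both answers are positive. Theorem 1 shows that one run of DG reaches $\frac12f(A^*)$ with constant probability. On the same event it collects a surplus proportional to the sum of the *DG-gaps* of Zhou et al. This removes the loss from their repetition bound (Corollary 1).

Theorem 2 concerns the rule that minimizes their per-item loss. This rule is optimal for the usual analysis in expectation, yet its probability of reaching $\frac12f(A^*)$ can be arbitrarily small. Theorem 1 is therefore not a consequence of that analysis. It rests on a new comparison between the marginal gains of two runs (Proposition 2).

### 1.3 Related works

**Unconstrained submodular maximization.** Feige et al. (2011) show that any constant ratio above $1/2$ requires exponentially many queries. Buchbinder et al. (2015) introduce DG, which attains $1/2$ in expectation with $O(d)$ queries. Buchbinder and Feldman (2018) derandomize it with $O(d^2)$ queries. We know of no earlier dimension-free lower bound on the probability that DG attains its ratio.

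**Online and bandit USM.** Roughgarden and Wang (2018), Fourati et al. (2023) and Zhou et al. (2025) adapt DG to sequential settings, where rewards are summed over many rounds. The last paper is the closest to ours. We take from it the repetition bound, the per-item loss and the DG-gaps.

**Reaching an expectation with constant probability.** Feige (2006) shows that a sum of independent nonnegative variables with means at most one stays below its mean plus one with constant probability. Fu et al. (2026) obtain the sharp constant $1/e$. Vondrák (2010) gives concentration bounds for submodular functions of independent variables. The decisions of DG are dependent, and its output can be exponentially unlikely to reach its own mean (Section 4.2).

**Techniques.** Lemma 1 restates the accounting of Buchbinder et al. (2015). Exponential tilting is Cramér's method. Coupling two laws one coordinate at a time, and paying with Pinsker's inequality, is an idea of Marton (1986).

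## 2 Preliminary

### 2.1 Submodularity

We identify subsets of $\mathcal D$ with vectors in $\{0,1\}^d$. A function $f$ is *submodular* if the marginal value $f(A\cup\{i\})-f(A)$ is nonincreasing in $A\subseteq\mathcal D\setminus\{i\}$ for every $i$. For $x\in\{0,1\}^d$, define

$$
\alpha_i(x)=f(x_{<i},1,\mathbf 0)-f(x_{<i},0,\mathbf 0),\qquad
\beta_i(x)=f(x_{<i},0,\mathbf 1)-f(x_{<i},1,\mathbf 1).
$$

These are the gains from accepting and from rejecting item $i$. They depend only on $x_{<i}$, and submodularity gives $\alpha_i+\beta_i\ge0$. We write

$$
a_i=(\alpha_i)_+,\qquad b_i=(\beta_i)_+,\qquad w_i=a_i+b_i,
$$

and call $w_i$ the *stake* of step $i$.

### 2.2 Double-Greedy for USM

For $i=1,\dots,d$, DG sets $x_i=1$ with probability

$$p_i=a_i/w_i,$$

and $x_i=0$ otherwise. It returns $S=x$. If $w_i=0$, then $\alpha_i=\beta_i=0$, and $p_i\in[0,1]$ may be any function of $x_{<i}$. We denote the law of $S$ by $\mu$, and call $x$ *possible* if $\mu(x)>0$.

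The statement that we improve is the following.

**Proposition 1 (Zhou et al., 2025).** *Let $f\ge0$ be submodular, $\delta\in(0,1)$ and $T>2\log(1/\delta)$. With probability at least $1-\delta$, the best of $T$ independent runs of DG has value at least $\big(\frac12-\frac{\log(1/\delta)}T\big)f(A^*)$.*

## 3 Two sampling rules for Double-Greedy

### 3.1 Presentation of the rules

Zhou et al. evaluate a sampling probability $p$ by the loss $\ell=\max\{\ell^+,\ell^-\}$, where

$$
\ell^+(a,b,p)=(1-p)a-\tfrac12\big(pa+(1-p)b\big),\qquad
\ell^-(a,b,p)=pb-\tfrac12\big(pa+(1-p)b\big).
$$

The rule of DG equalizes the two terms, at the value $-(a-b)^2/(2(a+b))$. Their subroutine UpdExp minimizes $\ell$ instead. The slopes of $\ell^+$ and $\ell^-$ in $p$ are $(b-3a)/2$ and $(3b-a)/2$, so a minimizer is

$$
p^{\rm clip}(a,b)=\begin{cases}1&\text{if }a>3b,\\ 0&\text{if }b>3a,\\ a/(a+b)&\text{otherwise.}\end{cases}
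$$

*Clipped DG* is the algorithm of Section 2.2 run with $p^{\rm clip}(a_i,b_i)$. Its loss is nonpositive at every step, so it is also a $1/2$-approximation in expectation (see Section 5.1). It differs from the bandit algorithm DG-ETC of Zhou et al., which applies UpdExp to gains averaged over the earlier decisions.

### 3.2 Ruling out a doubling strategy: the key idea

The surplus of a run over one half is bounded below by the wealth of a gambler. At step $i$, the gambler makes a bet of size about $w_i$ with nonnegative mean. This alone says little about the final sign. A gambler who doubles the stake after each win, and stops after the first loss, almost always ends in debt.

The function chooses the stakes, so we must show that it cannot follow such a strategy. Submodularity limits the effect of one decision on all later gains to the stake of that decision. Those changes then alter later decisions, which alter further gains. Near a balanced run, the rule $a/(a+b)$ passes a perturbation on without enlarging it, up to an error that we can control. The clipped rule can nearly double a perturbation, and this is enough to build the gambler.

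## 4 Theoretical guarantees

### 4.1 Double-Greedy gaps

**Definition 1.** The *gap* of step $i$ along $x$, and the cumulative gap, are

$$
s_i(x)=\frac{(a_i-b_i)^2}{w_i}=w_i(2p_i-1)^2,\qquad \Gamma_i(x)=\sum_{j\le i}s_j(x),
$$

with $s_i=0$ if $w_i=0$. Both depend only on $x_{<i}$.

The local DG-gap of Zhou et al. is $\Delta_{f,i}=\min_x s_i(x)$, and their hardness is $H_f=\sum_i\Delta_{f,i}^{-2}$. We allow $H_f=\infty$. We also set

$$R_f=f(A^*)-\tfrac12\big(f(\emptyset)+f(\mathcal D)\big)\ge0 .$$

### 4.2 Success probability of DG

**Theorem 1.** *There is a universal constant $\kappa\in(0,\frac12]$ such that, for every $d$ and every submodular $f$, the output of DG satisfies*

$$
f(S)\ \ge\ \frac12f(A^*)+\frac{f(\emptyset)+f(\mathcal D)}4+\frac1{12}\sum_{i=1}^d\Delta_{f,i}+\frac{\kappa}{\sqrt d}\,R_f \tag{1}
$$

*with probability at least $\kappa$. If $f\ge0$, then (1) implies $f(S)\ge\big(\frac12+\frac\kappa{\sqrt d}\big)f(A^*)$.*

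Since $(1-\kappa)^T\le e^{-\kappa T}$, we obtain a lossless form of Proposition 1.

**Corollary 1.** *Let $f\ge0$ be submodular, $\delta\in(0,\frac12]$ and $T=\lceil\kappa^{-1}\log(1/\delta)\rceil$. With probability at least $1-\delta$, the best of $T$ independent runs of DG has value at least $\frac12f(A^*)$. This takes $O(d\log(1/\delta))$ queries.*

**Remark 1.** The constant given by the proof is extremely small. The content of the theorem is its independence from $f$ and $d$.

**Examples.** Three instances show the limits of Theorem 1.

1. *The probability cannot be close to one.* Let $d=2$, $f(\emptyset)=f(\mathcal D)=0$, $f(\{1\})=1$ and $f(\{2\})=t\in(0,\frac12)$. DG returns $\{2\}$ with probability $t/(1+t)$, which approaches $1/3$.

2. *The order $d^{-1/2}$ is optimal.* Take the cut function of a star with $n=d-1$ leaves, with the center last. The leaves are decided by independent fair coins, so $f(S)=\max\{B,n-B\}$ with $B\sim{\rm Bin}(n,\frac12)$, while $f(A^*)=n$. By Hoeffding's inequality, the ratio $\frac12+\varepsilon$ is reached with probability at most $2e^{-2\varepsilon^2n}$.

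3. *The threshold cannot be replaced by $\mathbb E f(S)$.* Let $d=2k\ge4$ and $f(A)=|A|(d-|A|)+\frac12\mathbb 1\{A=[k]\}$, which is submodular. DG never accepts more than $k$ items and never rejects more than $k$, so $|S|=k$. The output $[k]$ is possible, and each of its first $k-1$ decisions has probability at most $1/2$. Hence $\mathbb P(f(S)\ge\mathbb Ef(S))\le2^{1-k}$.

### 4.3 Failure of the loss-minimizing rule

**Theorem 2.** *There is a universal $\kappa'>0$ such that, for every integer $m\ge1$, there is a nonnegative submodular $f$ on which the output of Clipped DG satisfies*

$$
\mathbb P\Big(f(S)\ge\big(\tfrac12-\kappa'\,100^{-m}\big)f(A^*)\Big)\le(3/4)^m .
$$

The proof is in Appendix C. Take $m=\lceil\log_{4/3}(2T)\rceil$. With probability at least $1/2$, all of $T$ independent runs then have ratio at most $\frac12-\Omega(T^{-17})$. For this rule, a polynomial loss of the kind in Proposition 1 is unavoidable.

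## 5 Analysis of DG

This section proves Theorem 1. The proofs of two elementary lemmas are deferred to Appendix B. The letter $C$ denotes universal constants that may change from line to line.

If $R_f=0$, then $f(A)+f(\mathcal D\setminus A)\ge2f(A^*)$ for every $A$. So $f$ is constant and (1) holds. We assume $R_f>0$ from now on.

**Outline of the proof.** We reduce the theorem to an event about a sum of per-item increments (Section 5.1), and prove the comparison inequality (Section 5.2). We then modify DG in two ways (Section 5.3). The *quiet run* favours small stakes and small gaps. The *boosted run* favours winning its bets. Coupling them bounds the stakes of the boosted run (Section 5.4). It follows that the boosted run succeeds with probability at least $1/2$ and has bounded relative entropy with respect to DG (Section 5.5).

### 5.1 Per-item increments

Define $\xi_i(x)$ by the following table, and let $\Xi=\sum_i\xi_i$.

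| | $x_i=1$ | $x_i=0$ |
|---|---|---|
| $i\in A^*$ | $a_i$ | $b_i-2a_i$ |
| $i\notin A^*$ | $a_i-2b_i$ | $b_i$ |

**Lemma 1.**

*(a) Every possible $x$ satisfies $\sum_iw_i(x)\ge R_f/2$ and*

$$4f(x)\ge2f(A^*)+f(\emptyset)+f(\mathcal D)+\Xi(x).\tag{2}$$

*(b) We have $-2w_i\le\xi_i\le w_i$. Under DG, given $x_{<i}$, the mean of $\xi_i$ is $s_i$. Moreover, some decision that maximizes $\xi_i$ has probability at least $1/4$ and gives $\xi_i\ge w_i/4$. We call it the favourable decision.*

With a general sampling probability $p$, the mean of $\xi_i$ is $-2\ell^{+}(a_i,b_i,p)$ or $-2\ell^{-}(a_i,b_i,p)$. Every output of Clipped DG is possible for DG with the same tie-breaking. So (2) also gives the guarantee in expectation claimed in Section 3.1.

**Template bound.** After a rescaling of $f$, we will show that $R_f\le C\sqrt d$ and that

$$\mathcal E=\{\Xi\ge1+\Gamma_d/3\}$$

has constant probability under $\mu$. Since $\Gamma_d\ge\sum_i\Delta_{f,i}$, inequality (2) then gives (1) on $\mathcal E$.

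### 5.2 Comparing two runs

The next inequality involves no randomness. The third vector $y$ is an intermediary, which we will choose step by step.

**Proposition 2.** *Let $x,x',y\in\{0,1\}^d$ and $\theta_1\ge\dots\ge\theta_d\ge0$. Then*

$$
\begin{aligned}
&\sum_{j}\theta_j\Big[y_j\,|a_j(x)-a_j(x')|+(1-y_j)\,|b_j(x)-b_j(x')|\Big]\\
&\qquad\le\sum_i\theta_i\Big[w_i(x)\mathbb 1\{x_i\ne y_i\}+w_i(x')\mathbb 1\{x'_i\ne y_i\}\Big].
\end{aligned}
$$

*Proof.* By the triangle inequality through $a_j(y)$ and $b_j(y)$, it suffices to treat $x'=y$. Taking positive parts is $1$-Lipschitz, so we may replace $a_j,b_j$ by $\alpha_j,\beta_j$ on the left.

Consider the hybrids $h^i=(x_{\le i},y_{>i})$. For $i<j$, set

$$
D_{ij}=y_j\,|\alpha_j(h^i)-\alpha_j(h^{i-1})|+(1-y_j)\,|\beta_j(h^i)-\beta_j(h^{i-1})|.
$$

We have $h^0=y$, and $h^{j-1}$ agrees with $x$ before $j$. Hence the left side is at most

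$$\sum_j\theta_j\sum_{i<j}D_{ij}\le\sum_i\theta_i\sum_{j>i}D_{ij}.$$

If $x_i=y_i$, all the $D_{ij}$ vanish. Suppose $x_i\ne y_i$. For $j\ge i$, let $P_j$ and $Q_j$ be the marginal values of item $i$ at

$$(x_{<i},\,\cdot\,,y_{i+1},\dots,y_j,\mathbf 0)\quad\text{and}\quad(x_{<i},\,\cdot\,,y_{i+1},\dots,y_j,\mathbf 1),$$

respectively. Then $P_i=\alpha_i(x)$, $Q_i=-\beta_i(x)$ and $P_d=Q_d$. By submodularity, $P_j$ is nonincreasing and $Q_j$ is nondecreasing.

For $j>i$, the number $D_{ij}$ is the absolute value of a mixed second difference of $f$ in the items $i$ and $j$:

- if $y_j=1$, then $D_{ij}=P_{j-1}-P_j$ and $Q_j=Q_{j-1}$;
- if $y_j=0$, then $D_{ij}=Q_j-Q_{j-1}$ and $P_j=P_{j-1}$.

The sum therefore telescopes:

$$
\sum_{j>i}D_{ij}=(P_i-P_d)+(Q_d-Q_i)=\alpha_i(x)+\beta_i(x)\le w_i(x).\qquad\blacksquare
$$

### 5.3 The quiet run and the boosted run

Given $x_{<i}$, write $\xi_i^1,\xi_i^0$ for the values of $\xi_i$ at $x_i=1$ and $x_i=0$. Define

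$$
\psi_i=\log\big(p_ie^{\xi_i^1}+(1-p_i)e^{\xi_i^0}\big),\qquad \Psi=\sum_i\psi_i,\qquad \tilde p_i=p_ie^{\xi_i^1-\psi_i}.
$$

Let $\phi(w)=\min\{w,w^2\}$, and let ${\rm kl}$ denote the relative entropy between Bernoulli laws.

**Lemma 2.**

*(a) $s_i\le\psi_i$ and $\phi(w_i)\le C\psi_i$.*

*(b) $w_i|\tilde p_i-p_i|\le\phi(w_i)$ and ${\rm kl}(\tilde p_i\|p_i)\le3\phi(w_i)$.*

*(c) For $q\in\{p_i,\tilde p_i\}$, we have $q\xi_i^1+(1-q)\xi_i^0\ge s_i$ and $qa_i+(1-q)b_i\ge w_i/4$.*

**Choice of scale.** Multiplying $f$ by $\lambda>0$, with the same tie-breaking, changes neither $\mu$ nor the event (1). The quantity $\mathbb E_\mu e^{-\Psi}$ is continuous in $\lambda$ and tends to $1$ as $\lambda\to0$. It tends to $0$ as $\lambda\to\infty$, by Lemmas 1(a) and 2(a). We may thus assume

$$\mathbb E_\mu e^{-\Psi}=e^{-3}.\tag{3}$$

Some possible $x$ then has $\Psi(x)\le3$, and so $\sum_i\phi(w_i(x))\le C$. Using $w\le\phi(w)+\sqrt{\phi(w)}$, the Cauchy–Schwarz inequality and Lemma 1(a), we get

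$$R_f\le C\sqrt d.\tag{4}$$

**The quiet run.** By (3), $\mu'=e^{3-\Psi}\mu$ is a probability law. Let $x'\sim\mu'$ and $q_i'=\mu'(x_i'=1\mid x'_{<i})$. We write $w_i'=w_i(x')$, $p'_i=p_i(x')$, and so on. The definition of $\mu'$ gives

$${\rm KL}(\mu'\|\mu)+\mathbb E\Psi(x')=3,$$

and both terms are nonnegative. The chain rule and Pinsker's inequality (Appendix A) yield $\mathbb E\sum_i(q_i'-p_i')^2\le3/2$.

Also $w_i'|q_i'-p_i'|\le\phi(w_i')+(q_i'-p_i')^2$, as one checks separately for $w_i'\le1$ and $w_i'>1$. With Lemma 2(a), we obtain

$$\mathbb E\sum_i\Big[s_i'+\phi(w_i')+w_i'|q_i'-p_i'|\Big]\le C.\tag{5}$$

**The boosted run.** Let $K\ge3$ be a parameter, to be fixed in Section 5.5. No constant $C$ depends on it. The boosted run $x$ sets $x_i=1$ with probability

$$
q_i=\begin{cases}\tilde p_i(x)&\text{if }\Gamma_i(x)\le K,\\ p_i(x)&\text{otherwise.}\end{cases}
$$

Its law $\nu$ is absolutely continuous with respect to $\mu$. From now on, unprimed quantities refer to this run.

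### 5.4 Controlling the stakes

Let $U_1,\dots,U_d$ be independent and uniform on $[0,1]$, and let $\mathcal F_i=\sigma(U_1,\dots,U_i)$. We couple the two runs by

$$x_i=\mathbb 1\{U_i\le q_i\},\qquad x_i'=\mathbb 1\{U_i\le q_i'\}.$$

Call step $i$ *heavy* if $w_i>16w_i'$, and *light* otherwise. By (5),

$$\mathbb E\sum_{i\text{ light}}\phi(w_i)\le256\,\mathbb E\sum_i\phi(w_i')\le C.\tag{6}$$

Set $\theta_i=1/(K+\Gamma_i)$. These weights are nonincreasing. Both $\theta_i$ and the type of step $i$ are $\mathcal F_{i-1}$-measurable.

**Proposition 3.** $\displaystyle\ \mathbb E\sum_{i\text{ heavy}}\theta_iw_i\le C/\sqrt K$.

*Proof.* Let $r_i=q_i$ on heavy steps and $r_i=p_i'$ on light steps. Apply Proposition 2 with $y_i=\mathbb 1\{U_i\le r_i\}$. Conditioning the $i$-th terms on $\mathcal F_{i-1}$ gives

$$\mathbb E\sum_i\theta_i\Lambda_i\le0,\tag{7}$$

where

$$\Lambda_i=r_i|a_i-a_i'|+(1-r_i)|b_i-b_i'|-w_i|q_i-r_i|-w_i'|q_i'-r_i|.$$

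We bound $\Lambda_i$ from below, dropping the index $i$.

*Heavy steps.* Here $r=q$, and Lemma 2(c) gives

$$\Lambda\ge qa+(1-q)b-2w'\ge w/4-2w'\ge w/8.$$

*Light steps.* Here $r=p'$. The rule of DG says that $a=pw$ and $b=(1-p)w$, and likewise for the quiet run. Therefore

$$w(p-p')=(1-p')(a-a')-p'(b-b').\tag{8}$$

This identity is the step that fails for the clipped rule. It implies

$$
\begin{aligned}
p'|a-a'|+(1-p')|b-b'|-w|p-p'|
&\ge(2p'-1)\big(|a-a'|-|b-b'|\big)\\
&\ge-|2p'-1|\big(|a-b|+|a'-b'|\big)\\
&\ge-4\sqrt{ss'}-s'.
\end{aligned}
$$

The last line uses $|a-b|=\sqrt{ws}\le4\sqrt{w's}$ and $s'=w'(2p'-1)^2$. By Lemma 2(b), $w|q-p'|\le w|p-p'|+\phi(w)$. Hence

$$\Lambda\ge-4\sqrt{ss'}-s'-\phi(w)-w'|q'-p'|.$$

*Summation.* Insert both bounds into (7), and use $\theta_i\le1/K$ together with (5) and (6):

$$\frac18\,\mathbb E\sum_{i\text{ heavy}}\theta_iw_i\le4\,\mathbb E\sum_i\theta_i\sqrt{s_is_i'}+\frac CK.$$

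On every path,

$$\sum_i\theta_i^2s_i=\sum_i\frac{\Gamma_i-\Gamma_{i-1}}{(K+\Gamma_i)^2}\le\int_0^\infty\frac{dt}{(K+t)^2}=\frac1K.$$

The Cauchy–Schwarz inequality and (5) now give $\mathbb E\sum_i\theta_i\sqrt{s_is_i'}\le C/\sqrt K$. $\blacksquare$

### 5.5 From the boosted run back to DG

**Proposition 4.** *We have $\nu(\mathcal E^c)\le e^{-1}+C/\sqrt K$ and ${\rm KL}(\nu\|\mu)\le C\sqrt K$.*

*Proof.* **Failure with a small cumulative gap.** If $\Gamma_d(x)\le K$, every step is tilted, so $\nu(x)=e^{\Xi(x)-\Psi(x)}\mu(x)$. On $\mathcal E^c$, Lemma 2(a) gives $\Xi<1+\Psi/3$. By Jensen's inequality and (3),

$$\nu(\mathcal E^c,\ \Gamma_d\le K)\le e\,\mathbb E_\mu e^{-2\Psi/3}\le e\,(e^{-3})^{2/3}=e^{-1}.$$

**Failure with a large cumulative gap.** Let $I$ be the set of light steps with $w_i\le1$, and put

$$Z=\sum_{i\in I}\big(\xi_i-\mathbb E[\xi_i\mid\mathcal F_{i-1}]\big),\qquad V=|Z|+3\sum_{i\notin I}w_i.$$

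We have $\mathbb E[\xi_i\mid\mathcal F_{i-1}]\ge s_i$ by Lemma 2(c). We also have $\xi_i\ge s_i-3w_i$, because $s_i\le w_i$. Thus $\Xi\ge\Gamma_d-V$.

The terms of $Z$ are martingale differences, so (6) gives $\mathbb EZ^2\le4\,\mathbb E\sum_{i\in I}w_i^2\le C$. The light steps outside $I$ have $w_i=\phi(w_i)$, so their expected total stake is also at most $C$. Proposition 3 covers the heavy steps. Since $\theta_d\le\theta_i\le1/K$, we conclude that

$$\mathbb E[\theta_dV]\le C/\sqrt K.$$

On $\mathcal E^c\cap\{\Gamma_d>K\}$ we have $\Xi<2\Gamma_d/3$, because $K\ge3$. Then $V>\Gamma_d/3$ and $\theta_dV>1/6$. By Markov's inequality, this event has probability at most $C/\sqrt K$.

**Relative entropy.** Only steps with $\Gamma_i\le K$ are tilted, and they have $\theta_i\ge1/(2K)$. By the chain rule, Lemma 2(b), (6) and Proposition 3,

$$
{\rm KL}(\nu\|\mu)\le3\,\mathbb E\sum_{i\text{ light}}\phi(w_i)+6K\,\mathbb E\sum_{i\text{ heavy}}\theta_iw_i\le C\sqrt K.\qquad\blacksquare
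$$

**Proof of Theorem 1.** Fix a universal $K$ large enough that Proposition 4 gives $\nu(\mathcal E)\ge1/2$. Inequality (9) of Appendix A yields

$$\mu(\mathcal E)\ge\tfrac14\,e^{-2\,{\rm KL}(\nu\|\mu)}\ge\tfrac14e^{-C\sqrt K}.$$

On $\mathcal E$, inequality (4) gives

$$\frac\Xi4\ge\frac1{12}\sum_i\Delta_{f,i}+\frac{R_f}{C\sqrt d}.$$

Together with (2), this proves (1) for a small enough universal $\kappa\le1/2$. In (1), the total coefficient of $f(\emptyset)+f(\mathcal D)$ is $\frac14-\frac{\kappa}{2\sqrt d}\ge0$. This gives the last assertion when $f\ge0$. $\blacksquare$

## 6 Concluding remarks

DG attains its approximation ratio on a constant fraction of its runs, with no assumption on the hardness of the instance. The proportional rule matters for this. Optimizing each step for the expectation can destroy the property.

The best constant remains unknown, and our lower bound is far from the upper bound $2/3$ of the first example. It would also be useful to know whether the comparison of runs survives estimation errors. That could lead to bandit guarantees in which good rounds are not allowed to cancel bad ones.

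## Appendix A. Reminders on relative entropy

Let $\nu\ll\mu$ be laws on $\{0,1\}^d$. Let $q_i$ and $p_i$ be their conditional probabilities of $x_i=1$ given $x_{<i}$. We use three standard facts.

- *Chain rule:* ${\rm KL}(\nu\|\mu)=\mathbb E_\nu\sum_i{\rm kl}(q_i\|p_i)$.
- *Pinsker's inequality:* ${\rm kl}(q\|p)\ge2(q-p)^2$.
- *Data processing:* for every event $E$,

$${\rm KL}(\nu\|\mu)\ge{\rm kl}\big(\nu(E)\,\|\,\mu(E)\big)\ge\nu(E)\log\frac1{\mu(E)}-\log2.\tag{9}$$

## Appendix B. Proofs for the analysis of DG

### B.1 Proof of Lemma 1

(a) Let $g_i=x_ia_i+(1-x_i)b_i$. On a possible run, $x_i=1$ implies $\alpha_i\ge0$, and $x_i=0$ implies $\beta_i\ge0$. Telescoping $f(x_{\le i},\mathbf 0)+f(x_{\le i},\mathbf 1)$ therefore gives

$$\sum_ig_i=2f(x)-f(\emptyset)-f(\mathcal D).$$

Let $o$ be the indicator of $A^*$, and let $o^i=(x_{\le i},o_{>i})$. The difference $f(o^{i-1})-f(o^i)$ is zero if $x_i=o_i$. By submodularity, it is at most $a_i$ if $(o_i,x_i)=(1,0)$, and at most $b_i$ if $(o_i,x_i)=(0,1)$. In all cases,

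$$\xi_i\le g_i-2\big(f(o^{i-1})-f(o^i)\big).$$

Summing over $i$ gives (2).

Inequality (2) can be rewritten as $2R_f\le\sum_i(2g_i-\xi_i)$. The right side is at most $4\sum_iw_i$.

(b) By symmetry, assume $i\in A^*$. The case $w_i=0$ is trivial, and the range of $\xi_i$ is read from the table. The mean is

$$\frac{a_i^2+b_i(b_i-2a_i)}{w_i}=s_i.$$

The two values are $\xi_i^1=p_iw_i$ and $\xi_i^0=(1-3p_i)w_i$. So accepting is favourable if $p_i\ge1/4$, and rejecting is favourable otherwise. $\blacksquare$

### B.2 Proof of Lemma 2

We drop the index $i$. Expectations are over the current decision.

(a) Jensen's inequality gives $\psi\ge s$. The function $e^t-1-t$ is nonnegative, and increasing for $t\ge0$. So Lemma 1(b) gives

$$\psi\ge\log\Big(1+\tfrac14\big(e^{w/4}-1-w/4\big)\Big).$$

The ratio of the right side to $\phi(w)$ is continuous and positive on $(0,\infty)$. Its limits at $0$ and $\infty$ are $1/128$ and $1/4$. It is therefore bounded below by a positive constant.

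(b) If $p\in\{0,1\}$, then $\tilde p=p$. Otherwise, tilting shifts the log-odds by $\xi^1-\xi^0$, which is at most $3w$ in absolute value. The logistic function is $\frac14$-Lipschitz, so $|\tilde p-p|\le\min\{1,w\}$. This is the first claim. For the second,

$${\rm kl}(\tilde p\|p)=\mathbb E_{\tilde p}\xi-\psi\le\mathbb E_{\tilde p}\xi-\mathbb E_p\xi\le3w|\tilde p-p|\le3\phi(w).$$

(c) We may assume $w>0$. Both expressions are affine in $q$, and $\tilde p$ lies between $p$ and the favourable decision. It suffices to check these two endpoints.

At $q=p$, the expressions equal $s$ and $(a^2+b^2)/w\ge w/2$. At the favourable decision, the first equals $\max\{\xi^0,\xi^1\}\ge\max\{s,w/4\}$. The second is always at least the first. $\blacksquare$

## Appendix C. Proof for the clipped rule (Theorem 2)

The instance has $m$ stages, each on a scale $100$ times larger than the previous one. An active stage amplifies a small input and uses it to place one bet. A win activates the next stage. A loss outweighs all earlier wins and leaves the later stages idle.

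### C.1 The instance

Set

$$\rho=0.51,\qquad J=\{1,3,4,\dots,8\},\qquad\tau=\sum_{j\in J}2^{-j}=\tfrac34-2^{-8}.$$

Let $M\ge10$ be a universal constant, fixed in Section C.3. Let $N$ be a large even integer.

A *block* consists of $N$ consecutive items, and its variable is the fraction of them that is selected. Each stage $k\in[m]$ has its own copy of the following variables, in this order:

$$c_{12},c_{11},\dots,c_1,\ u_0,u_1,\dots,u_8,\ v,\ z,\ y,\ y'.$$

All are blocks except $z$, which is a single item. The stages come in increasing order. They are followed by two single items $\omega,\omega'$, which all stages share.

Write $c_0=u_0$, $\bar t=1-t$ and $\chi(t,t')=t+t'-2tt'$. Let $c^+$ be the variable $c_{12}$ of the next stage, with $c^+=1$ in the last stage. Each stage has seven terms:

$$
\begin{aligned}
G_1&=\textstyle\sum_{j=1}^{12}\rho^j\chi(c_j,c_{j-1}),\\
G_2&=\textstyle\sum_{j=0}^82^{-j}u_j+2^{-8}\omega-2\omega\prod_{j=0}^8u_j,\\
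G_3&=\textstyle M\sum_{j\in J}\chi(u_j,v),\\
G_4&=M\big[u_2-(2u_2-1)_+\,z\,c^+\omega\big],\\
G_5&=M\big[\bar v-(2\bar v-1)_+\,\bar z\,\bar y\big],\\
G_6&=M\big[\bar y+\tfrac12\bar y'+\tfrac12\bar\omega'-2\bar y\,\bar y'\,\bar\omega'\big],\\
G_7&=M^2\chi(y',\omega').
\end{aligned}
$$

With superscripts indicating the stage, the function is

$$f=100\,\rho^{12}\,\bar c_{12}^{(1)}+\sum_{k=1}^m100^k\sum_{l=1}^7G_l^{(k)}.$$

**Submodularity.** The function $f$ is an affine function minus a nonnegative combination of products. The factors of each product are nonnegative convex functions of distinct variables, and are all nondecreasing or all nonincreasing. Such a product has nonnegative mixed second differences in any two items, whether or not they belong to the same block. So $f$ is submodular.

**Nonnegativity.** In $\chi$, $G_2$ and $G_6/M$, the linear coefficients sum to $2$, and the product is at most each of its factors. For $G_4$ and $G_5$, use $t\ge(2t-1)_+$ on $[0,1]$.

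**A comparison set.** Let $O$ contain $\omega'$ and, in every stage, the blocks $c_j$ with $j$ even, all the blocks $u_j$, and the item $z$. Then

$$
G_1(O)=\sum_{j=1}^{12}\rho^j,\qquad G_2(O)=2-2^{-8},\qquad G_3(O)=M|J|,
$$

$$
G_4(O)=G_5(O)=M,\qquad G_6(O)=\tfrac32M,\qquad G_7(O)=M^2.
$$

### C.2 The run of Clipped DG

Call stage $k$ *active* if $z^{(1)}=\dots=z^{(k-1)}=1$, and *idle* otherwise. Keep $m$ and $M$ fixed, and let $N\to\infty$. We claim that each block variable differs by $o(1)$ in probability from the value listed below. Gains in stage $k$ are given in units of $100^k/N$ for a block, and $100^k$ for the item $z$.

**Idle stage.** Every block has value $1/2$. Its limiting gains $\alpha$ and $\beta$ are equal, with the following common values.

| Block | $c_j$, $0\le j\le12$ | $u_j$, $j\ge1$ | $v$ and $y$ | $y'$ |
|---|---|---|---|---|
| $\alpha=\beta$ | $\rho^j$ | $M+2^{-j}$ | $M$ | $M^2+M/2$ |

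The decision on $z$ has no effect in the limit, since $(2u_2-1)_+$ and $(2\bar v-1)_+$ vanish.

**Active stage.**

| Variable | Limiting $(\alpha,\beta)$ | Value |
|---|---|---|
| $c_{12}$, $k=1$ | $(0,\ 2\rho^{12})$ | $0$ |
| $c_{12}$, $k>1$ | $(\rho^{12},\ \rho^{12}+\frac1{400})$ | $0$ |
| $c_j$, $j$ odd | $\rho^j(1+\rho,\ 1-\rho)$ | $1$ |
| $c_j$, $j$ even, $0\le j\le10$ | $\rho^j(1-\rho,\ 1+\rho)$ | $0$ |
| $u_j$, $j\ge1$ | $(M+2^{-j},\ M-2^{-j})$ | $\frac12+\frac{2^{-j}}{2M}$ |
| $v$ | $(M-\tau,\ M+\tau)$ | $\frac12-\frac\tau{2M}$ |
| $z$ | $(\tau,\ \frac14)$ | random |
| $y$, if $z=0$ | $(M+\tau,\ M-\tau)$ | $\frac12+\frac\tau{2M}$ |
| $y'$, if $z=0$ | $(M^2+\frac M2-\tau,\ M^2+\frac M2)$ | $\frac12-\frac{\tau}{2(2M^2+M-\tau)}$ |

If $z=1$, the blocks $y$ and $y'$ behave as in an idle stage.

The first four rows are clipped, because $\rho^{12}<1/800$ and $(1+\rho)/(1-\rho)>3$. No other row is clipped. In particular $\tau<3/4$, so an active stage has $z=1$ with limiting probability $\tau/(\tau+\frac14)<\frac34$.

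*Proof of the claim.* We argue by induction along the order, treating the finitely many outcomes of the earlier items $z$ separately.

The function $f$ is affine in every block variable other than $u_2$ and $v$. For such a block, $\alpha$ is the slope when all later variables are $0$, and $\beta$ is minus the slope when they are all $1$. These slopes do not depend on the decisions inside the block, and they are continuous in the earlier variables.

Substituting the earlier values gives the listed pairs. For example, the term $1/400$ comes from $G_4$ of the previous stage, where $M(2u_2-1)z=1/4$. In an idle stage, the corresponding term is zero. The clipped rule is scale invariant and is continuous at each listed pair. Given the past, the decisions in the block are i.i.d., so the law of large numbers gives the listed value.

For $u_2$, the same description holds until $N/2$ items have been rejected. After that, $\beta<0<\alpha$, and all remaining items are accepted. So the final fraction is the maximum of $1/2$ and a binomial proportion. The limiting acceptance probability is at least $1/2$, so the limit is unchanged.

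For $v$, the argument is symmetric. With probability tending to one, the final fraction is the minimum of $1/2$ and a binomial proportion, whose limiting parameter is at most $1/2$. $\blacksquare$

### C.3 The value of the output

Define the *excess* of a term $G$ as $G(S)-\frac12G(O)$, evaluated at the limiting values above. In an idle stage every excess is zero, whatever $z$, $\omega$ and $\omega'$ are. In an active stage the excesses are as follows, up to $O(1/M)$.

| Term | Loss ($z=0$) | Win ($z=1$, $k<m$) |
|---|---|---|
| $G_1$ | $\frac12\sum_{j=1}^{12}\rho^j<0.521$ | the same |
| $G_2$ | $-\frac12+2^{-8}\omega$ | the same |
| $G_3$ | $0$ | $0$ |
| $G_4$ | $\frac18$ | $\frac18$, since $c^+=0$ |
| $G_5$ | $0$ | $\frac\tau2$ |
| $G_6$ | $-\frac\tau2\omega'$ | $0$ |
| $G_7$ | $\frac\tau2\omega'-\frac\tau4$ | $0$ |

The loss column sums to less than

$$0.521-0.5+2^{-8}+0.125-\tau/4<-0.036,$$

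and the win column sums to less than $0.53$. Fix a universal $M$ large enough that the exact sums are at most $-0.03$ and $1$, for all $\omega,\omega'$.

Suppose the first loss occurs in stage $k$. The earlier stages are wins and the later ones are idle. So the limiting value of $f(S)-\frac12f(O)$ is at most

$$100\rho^{12}+\sum_{l=1}^{k-1}100^l-0.03\cdot100^k\le-0.019\cdot100^k\le-1.9.$$

The limiting probability that no loss occurs is $\big(\tau/(\tau+\frac14)\big)^m<(3/4)^m$. Hence, for $N$ large enough,

$$\mathbb P\big(f(S)<\tfrac12f(O)-1\big)\ge1-(3/4)^m.$$

Finally, $f(O)\le100^m/\kappa'$ for a universal $\kappa'\in(0,1)$. On the event above,

$$f(S)<\big(\tfrac12-\kappa'100^{-m}\big)f(O)\le\big(\tfrac12-\kappa'100^{-m}\big)f(A^*).\qquad\blacksquare$$
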